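\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\Tr}{Tr}

\title{A short proof of the spectral limit for the normalized Laplacian
of Barab\'asi--Albert graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Barab\'asi--Albert multigraph in which each new vertex sends a
fixed number $m\ge2$ of edges to older vertices, chosen independently and
proportionally to degree. A theorem of Kharouf states that the empirical
spectral distribution of its normalized Laplacian converges weakly in
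probability to the expected root spectral measure of the P\'olya--point graph.
We give a short proof, which also yields almost sure convergence. As in the
original argument, the limit is identified by the local weak limit theorem of
Berger, Borgs, Chayes and Saberi. Concentration comes from two elementary
facts. The graph is a function of independent choices, and changing one of
them only moves edge endpoints from one vertex to one other vertex. Such a move
changes the trace of the $k$-step random walk kernel by at most $2k$, whatever
the degrees.
\end{abstract}

\noindent\textbf{Keywords:} preferential attachment; normalized Laplacian;
return probabilities; bounded differences.\\
\textbf{MSC2020 subject classifications:} 05C80.

\section{Introduction}

\subsection{Motivation: spectra of graphs with hubs and dependent edges}

The eigenvalues of the normalized Laplacian $L=I-D^{-1/2}AD^{-1/2}$ lie in
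$[0,2]$, and their empirical spectral distribution (ESD) records the average
return probabilities of the simple random walk. Kharouf
\cite[Theorem~2.4]{Kh} identified the limit of the ESD for the
Barab\'asi--Albert model \cite{BA}. The delicate point is that the limit is not
random: one early attachment can influence many later edges, and one hub can
lie close to many vertices. The purpose of this note is to show that neither
effect has to be estimated.

\subsection{Preferential attachment: independent choices}

Choosing a vertex proportionally to its degree amounts to choosing a uniform
position in the list of all edge endpoints. This is the generation algorithm of
Batagelj and Brandes \cite{BB}; Sanders and Schulz \cite{SS} use the
independence of the positions to parallelize it. Bollob\'as, Riordan, Spencer
and Tusn\'ady \cite{BRST} proved concentration of degree counts by observing
that redirecting an edge affects the later degrees of only two vertices. Our
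Lemma~\ref{lem:one} is a pathwise form of their observation. A product space
was also used, together with Talagrand's inequality, to study second degrees in
the Buckley--Osthus model \cite{KOST}.

\subsection{Local limits and self-averaging}

Berger, Borgs, Chayes and Saberi \cite[Theorem~2.2]{BBCS} proved that the
neighborhood of one uniform vertex converges in law to that of the root in the
P\'olya--point graph. This statement averages over the random graph, so it only
gives limits of expectations. It is the external input of \cite{Kh}, and it is
the only result on preferential attachment that we quote in the proof.

Convergence in probability of neighborhood frequencies is a stronger property.
It is proved in \cite[Theorem~1.5]{GHHR} through P\'olya urn representations
and a second moment computation; see also \cite[Section~5.4.3]{BBCS} for
subgraph frequencies. Combined with the moment method, it gives another route
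to convergence of the ESD in probability, with the concentration argument
located in the cited theorem. We do not use these stronger results.

\subsection{Spectral limits and spectral concentration}

Passing from local limits to spectral limits is a standard procedure
\cite{BL}. So is the use of return probabilities as bounded local statistics;
see \cite{Ly}, and \cite[Proposition~4.3]{DM} for a recent moment argument in
another model. For adjacency spectra under preferential attachment, see
\cite{BES,MV}. Concentration of an ESD is often obtained by combining bounded
differences with a rank inequality, as in Guntuboyina and Leeb \cite{GL}. We
follow that scheme, with a count of closed walks in place of the rank
inequality.

\subsection{Our contribution}

For the model of \cite{Kh} (fixed $m\ge2$, endpoints sampled independently
with replacement), we prove the main theorem of that paper with almost sure
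convergence in place of convergence in probability. The ideas recalled above
are known. Our point is that they fit together with no error terms: the
two-vertex property controls the whole random walk kernel outside two rows and
two columns, and the closed walks of length $k$ through any given vertex have
total weight at most $k$. This gives exponential concentration of each spectral
moment directly, without any information on degrees or neighborhoods.

Compared with \cite{Kh}, the proof needs no degree truncation, decorated balls,
Neumann expansion, normal families or Stieltjes continuity theorem. Compared
with the route through \cite{GHHR}, it replaces the second moment analysis of
neighborhood counts by Lemmas~\ref{lem:trace} and~\ref{lem:one}.

\subsection{Organization}

Section~\ref{sec:model} contains the definitions and the theorem.
Section~\ref{sec:walk} proves two deterministic lemmas on closed walks.
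Section~\ref{sec:moments} treats the mean and the fluctuations of the spectral
moments, and Section~\ref{sec:esd} deduces the theorem.

\section{Model, operators and main result}\label{sec:model}

\subsection{The preferential attachment multigraph}\label{subsec:model}

Fix $m\ge2$. The multigraph $G_2$ has vertices $1,2$ and $m$ edges between
them. For $t\ge3$, the multigraph $G_t$ is $G_{t-1}$ together with a vertex $t$
and $m$ edges from $t$ to older vertices. Given the past, the $m$ older
endpoints are independent, and each equals $v\in\{1,\dots,t-1\}$ with
probability
\begin{equation}\label{eq:rule}
  \frac{d_{t-1}(v)}{2m(t-2)},
\end{equation}
where $d_{t-1}(v)$ is the degree of $v$ in $G_{t-1}$, counted with
multiplicity.

\subsection{Operators and spectral measures}

Throughout, multigraphs are loopless and all degrees are finite and positive.
For such a multigraph $G$, let $A_{uv}$ be the number of edges between $u$ and
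$v$, let $d(u)=\sum_vA_{uv}$, and set
\[
  P_{uv}=\frac{A_{uv}}{d(u)},\qquad
  W_{uv}=\frac{A_{uv}}{\sqrt{d(u)d(v)}},\qquad L=I-W .
\]
The matrix $P$ is stochastic. The Cauchy--Schwarz inequality with weights
$A_{uv}$ gives $\sum_{u,v}W_{uv}|f(u)||g(v)|\le\|f\|_2\|g\|_2$. Hence $W$ is a
self-adjoint contraction of $\ell^2(V(G))$, and the spectrum of $L$ lies in
$[0,2]$. The spectral theorem attaches to each vertex $u$ a probability measure
$\mu_{G,u}$ on $[0,2]$ such that
\[
  \int f\,d\mu_{G,u}=\langle\delta_u,f(L)\delta_u\rangle,
  \qquad f\in C([0,2]).
\]
We write $W_n,L_n$ for the operators of $G_n$. The ESD and its Stieltjes
transform on $\Cp=\{z:\Im z>0\}$ are
\[
  \mu_n=\frac1n\sum_{i=1}^n\delta_{\lambda_i(L_n)},\qquad
  s_n(z)=\int\frac{\mu_n(dx)}{x-z}=\frac1n\Tr(L_n-zI)^{-1}.
\]

\subsection{The local weak limit and the limiting measure}

Let $B_r(G,u)$ be the multigraph induced on the vertices within distance $r$ of
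$u$, rooted at $u$ and considered up to rooted isomorphism. Let $U_n$ be
uniform on $\{1,\dots,n\}$ and independent of $G_n$. Let $(G_\infty,o)$ be the
P\'olya--point graph of \cite[Section~2.3.2]{BBCS} with parameters $m$ and
$\alpha=0$. It is a random infinite rooted tree, almost surely locally finite.
Our $G_n$ is the ``independent model'' of \cite{BBCS} with $\alpha=0$.

\begin{theorem}[Local weak limit {\cite[Theorem~2.2]{BBCS}}]\label{thm:lwc}
For every $r\ge0$ and every finite rooted multigraph $H$,
\[
  \PP\big(B_r(G_n,U_n)\cong H\big)\longrightarrow
  \PP\big(B_r(G_\infty,o)\cong H\big).
\]
\end{theorem}

We write $W_\infty,L_\infty$ for the operators of $G_\infty$ and define a
deterministic probability measure on $[0,2]$ by
\[
  \mu=\E[\mu_{G_\infty,o}].
\]
(Each moment of $\mu_{G_\infty,o}$ is a function of a finite ball by
Lemma~\ref{lem:walk} below, so this random measure is measurable.) By Fubini's
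theorem, the Stieltjes transform of $\mu$ is
\begin{equation}\label{eq:s}
  s(z)=\int\frac{\mu(dx)}{x-z}
  =\E\big\langle\delta_o,(L_\infty-zI)^{-1}\delta_o\big\rangle,
  \qquad z\in\Cp .
\end{equation}

\subsection{Main result and roadmap}

\begin{theorem}[Almost sure limit of the ESD]\label{thm:main}
Let $m\ge2$ be fixed and let $(G_n)_{n\ge2}$ be as in
Section~\ref{subsec:model}. With probability one:
\begin{enumerate}
\item $s_n(z)\to\E\langle\delta_o,(L_\infty-zI)^{-1}\delta_o\rangle$ for all
$z\in\Cp$;
\item $\mu_n$ converges weakly to the deterministic probability measure $\mu$
on $[0,2]$, whose Stieltjes transform is \eqref{eq:s}.
\end{enumerate}
In particular both limits hold in probability, which is
\cite[Theorem~2.4]{Kh}.
\end{theorem}

\paragraph{Roadmap of the proof.}
We study the moments
\[
  M_{n,k}=\int(1-x)^k\,\mu_n(dx)=\frac1n\Tr W_n^k,\qquad k\ge1 .
\]

\noindent\textbf{Step 1: Closed walks.}
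The entry $(W^k)_{uu}$ is bounded and local, and a modification confined to two
vertices changes $\Tr W^k$ by at most $2k$.

\smallskip\noindent\textbf{Step 2: Mean and fluctuations.}
Locality gives the limit of $\E M_{n,k}$. Each independent choice in the
construction of $G_n$ affects at most two vertices, so $M_{n,k}$ is
concentrated.

\smallskip\noindent\textbf{Step 3: Approximation.}
Polynomials are dense in $C([0,2])$.

\section{Random walk representation, locality and stability}\label{sec:walk}

Fix $k\ge1$ and a multigraph $G$. We regard a sequence of vertices
$\gamma=(v_0,\dots,v_{k-1})$ as a closed walk by setting $v_k=v_0$, and give it
the weight
\[
  w(\gamma)=\prod_{j=0}^{k-1}\frac{A_{v_jv_{j+1}}}{d(v_j)}\ \ge0 .
\]
This weight is invariant under cyclic rotation of $\gamma$.

\begin{lemma}[Return probabilities]\label{lem:walk}
For every vertex $u$,
\begin{equation}\label{eq:walk}
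  (W^k)_{uu}=\sum_{\gamma:\,v_0=u}w(\gamma)=(P^k)_{uu}\in[0,1],
\end{equation}
and this number depends only on $B_k(G,u)$.
\end{lemma}

\begin{proof}
Along a closed walk, $\prod_j\sqrt{d(v_j)d(v_{j+1})}=\prod_jd(v_j)$. Expanding
the matrix powers therefore gives both equalities, and the bound holds because
$P^k$ is stochastic. If $v_0=u$ and $w(\gamma)>0$, then $v_0,\dots,v_{k-1}$ are
within distance $k-1$ of $u$, so all edges incident to them belong to
$B_k(G,u)$.
\end{proof}

\begin{lemma}[Stability of traces]\label{lem:trace}
Let $G,G'$ be multigraphs on the same finite vertex set, and let $S$ be a set
of vertices such that $d(u)=d'(u)$ and $A_{uv}=A'_{uv}$ for all $u,v\notin S$.
Then
\[
  \big|\Tr W^k-\Tr (W')^k\big|\le k|S| .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:walk}, $\Tr W^k=\sum_\gamma w(\gamma)$. A walk that avoids $S$ has
the same weight in $G$ and $G'$. By rotation invariance and \eqref{eq:walk},
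the remaining walks have total weight in $G$ at most
\[
  \sum_{u\in S}\ \sum_{j=0}^{k-1}\ \sum_{\gamma:\,v_j=u}w(\gamma)
  =k\sum_{u\in S}(P^k)_{uu}\le k|S| ,
\]
and likewise in $G'$. The difference of the traces is thus a difference of two
numbers in $[0,k|S|]$.
\end{proof}

\section{Convergence and concentration of moments}\label{sec:moments}

\subsection{The expected moments}

\begin{proposition}[Convergence of the mean]\label{prop:mean}
For every $k\ge1$, $\E M_{n,k}\to\int(1-x)^k\,\mu(dx)$.
\end{proposition}

\begin{proof}
There are countably many finite rooted multigraphs up to isomorphism, and
$B_k(G_\infty,o)$ is almost surely finite. By Theorem~\ref{thm:lwc} and
Scheff\'e's lemma, the law of $B_k(G_n,U_n)$ converges to that of
$B_k(G_\infty,o)$ in total variation. By Lemma~\ref{lem:walk}, $(W^k)_{uu}$ is
a bounded function of $B_k(G,u)$. Hence
\[
  \E M_{n,k}=\E\big[(W_n^k)_{U_nU_n}\big]\longrightarrow
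  \E\big[(W_\infty^k)_{oo}\big]=\int(1-x)^k\,\mu(dx).\qedhere
\]
\end{proof}

\subsection{The graph as a function of independent choices}

We use the endpoint list of \cite{BB}, adapted to the rule \eqref{eq:rule}. Fix
$n\ge3$. Number the edges $e=1,\dots,m(n-1)$ in order of creation, so that edge
$e$ is created by the vertex $t(e)=1+\lceil e/m\rceil$. For $m<e\le m(n-1)$,
take independent random variables
\[
  \xi_e\ \text{ uniform on }\ \{1,\dots,2m(t(e)-2)\}.
\]
Since $\xi_e<2e$, we can define a list of vertices $x_1,\dots,x_{2m(n-1)}$
recursively by
\begin{equation}\label{eq:list}
  x_{2e-1}=t(e),\qquad
  x_{2e}=\begin{cases}1,&e\le m,\\ x_{\xi_e},&e>m.\end{cases}
\end{equation}
Let $G(\xi)$ be the multigraph on $\{1,\dots,n\}$ whose $e$-th edge joins
$x_{2e-1}$ and $x_{2e}$.

Then $G(\xi)$ has the law of $G_n$. Indeed, its first $m$ edges form $G_2$. For
$t\ge3$, the first $2m(t-2)$ entries are the endpoints of the edges created
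before time $t$, so each vertex occurs among them as many times as its degree
at time $t-1$. The $m$ edges of vertex $t$ copy entries at uniform positions in
this range, independently of each other and of the past. This is
\eqref{eq:rule}.

\begin{lemma}[One choice affects two vertices]\label{lem:one}
If $\xi$ and $\xi'$ differ in a single coordinate, then $G(\xi)$ and $G(\xi')$
satisfy the hypothesis of Lemma~\ref{lem:trace} with $|S|\le2$.
\end{lemma}

\begin{proof}
Let $e$ be that coordinate, let $x,x'$ be the two lists, and put $a=x_{2e}$ and
$b=x'_{2e}$. We claim that for every $i$,
\[
  x_i=x'_i\qquad\text{or}\qquad(x_i,x'_i)=(a,b).
\]
This is clear if $i$ is odd, if $i\le2m$, or if $i=2e$. Any other $i$ equals
$2h$ with $\xi_h=\xi'_h$. By \eqref{eq:list}, the pair $(x_i,x'_i)$ then equals
the earlier pair $(x_{\xi_h},x'_{\xi_h})$, and the claim follows by induction.

Consequently every vertex outside $S=\{a,b\}$ occupies the same positions in
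the two lists. These positions determine the degrees of such vertices and the
number of edges between any two of them.
\end{proof}

\subsection{Concentration}

We recall McDiarmid's inequality \cite{McD}. If $X$ is a real function of $N$
independent random variables, and changing any one of them changes $X$ by at
most $c$, then
\[
  \PP(|X-\E X|\ge\varepsilon)\le2\exp\big(-2\varepsilon^2/(Nc^2)\big),
  \qquad\varepsilon>0 .
\]

\begin{proposition}[Concentration of moments]\label{prop:conc}
For all $n\ge3$, $k\ge1$ and $\varepsilon>0$,
\[
  \PP\big(|M_{n,k}-\E M_{n,k}|\ge\varepsilon\big)
  \le2\exp\Big(-\frac{\varepsilon^2n}{2mk^2}\Big).
\]
\end{proposition}

\begin{proof}
Realize $G_n$ as $G(\xi)$. By Lemmas~\ref{lem:one} and~\ref{lem:trace},
McDiarmid's inequality applies to $M_{n,k}$ with $c=2k/n$ and
$N=m(n-2)\le mn$.
\end{proof}

\begin{remark}[The effect on later attachments]
In \cite[Proposition~5.3]{Kh}, martingale increments are bounded by counting,
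after a degree truncation, the roots near the vertices touched by one growth
step. That step also changes the law of all later steps, so the bound calls for
a coupling of the two futures, which is not spelled out there. Here the
coupling consists of keeping the other coordinates of $\xi$ fixed. Many later
endpoints may move, but all of them move from $a$ to $b$.
\end{remark}

\section{Convergence of the ESD and of its Stieltjes transform}\label{sec:esd}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bound in Proposition~\ref{prop:conc} is summable in $n$. By the
Borel--Cantelli lemma and Proposition~\ref{prop:mean}, there is an event of
probability one on which $M_{n,k}\to\int(1-x)^k\,\mu(dx)$ for all $k\ge1$. On
this event $\int q\,d\mu_n\to\int q\,d\mu$ for every polynomial $q$. So for
every continuous $f:[0,2]\to\mathbb C$ and every polynomial $q$,
\[
  \limsup_{n\to\infty}\Big|\int f\,d\mu_n-\int f\,d\mu\Big|
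  \le2\sup_{[0,2]}|f-q| .
\]
The right-hand side can be made arbitrarily small by the Weierstrass
approximation theorem. This proves part~2. Taking $f(x)=(x-z)^{-1}$ with
$z\in\Cp$ and using \eqref{eq:s} proves part~1.
\end{proof}

\end{document}
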